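# On the relaxation time of Metropolis sweeps for Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boltzmann machines and spin glasses are commonly sampled by sweeping through the variables in a fixed order, using either the Gibbs or the Metropolis update. How the speeds of the two samplers are related is an old question. Peskun's ordering does not apply to sweeps, and in the worst case the Metropolis chain does not converge at all. We answer the question, up to polynomial factors, for fully connected Boltzmann machines whose weights are arbitrary apart from a small random perturbation. With high probability, the relaxation times of the two samplers agree up to a polynomial factor, simultaneously at all temperatures and for all update orders. The factor does not depend on the magnitude of the weights. In particular, Metropolis sweeps mix in polynomial time for the Sherrington–Kirkpatrick model at high temperature. For restricted Boltzmann machines the answer is different. There the Metropolis algorithm can lose a factor exponential in the size of the local fields, even after perturbation, and we prove an upper bound of the same form.

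## 1 Introduction

The two standard rules for updating a binary variable in Markov chain Monte Carlo are the Metropolis rule (Metropolis et al., 1953) and the Gibbs rule (Geman and Geman, 1984). They are easy to compare if the variable is selected at random. The Metropolis flip probability lies between one and two times the Gibbs flip probability, so the same holds for the spectral gaps (cf. Peskun, 1973). Most implementations, however, visit the variables in a fixed order. The comparison then breaks down, and the choice between the rules has rested largely on experiments (Neal, 1993, 2024).

The Metropolis rule always accepts a flip between two equally probable states. Such *ties* can lock a sweep into a periodic orbit (Friedberg and Cameron, 1970). Brügge et al. (2021) proved that the chain is ergodic if there are no ties, which holds almost surely for continuously distributed weights. Ergodicity does not give a rate of convergence, and a densely connected model has many flips that are ties up to an exponentially small error.

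We show that these near-ties cost only a polynomial factor in fully connected Boltzmann machines with randomly perturbed weights. Upper and lower bounds on the relaxation time of the Gibbs sampler therefore transfer to Metropolis sweeps. In restricted Boltzmann machines (RBMs), near-ties can cost an exponential factor.

Section 2 states the results and Section 3 proves the main one. Section 4 and the appendix treat RBMs, and Section 5 concludes.

## 2 Main result

Let $p$ have full support on $\Omega^n=\{-1,1\}^n$, and let $x^i$ denote $x$ with site $i$ flipped. Transition operators act on complex functions, with inner product $\langle f,g\rangle=\sum_xp(x)\overline{f(x)}g(x)$. The Metropolis operator of site $i$ is

$$T_ig(x)=g(x)+\min\Big\{1,\frac{p(x^i)}{p(x)}\Big\}\big(g(x^i)-g(x)\big).\tag{1}$$

A *sweep* is $T=T_1\cdots T_n$. Other orders are obtained by relabelling the sites. Since $T$ need not be reversible, we define its relaxation time as

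$$\tau_M=\min\big\{k\ge1:\ \|T^kg\|\le\tfrac12\|g\|\text{ for all }g\text{ with mean zero}\big\}.$$

Applying this definition to centred indicator functions gives

$$\|T^k(x\to\cdot)-p\|_{\rm TV}\le p(x)^{-1/2}\,2^{-\lfloor k/\tau_M\rfloor}.\tag{2}$$

The Gibbs operator $P_i$ is the conditional expectation given all sites but $i$. We set

$$\mathcal E_i(g)=\|g-P_ig\|^2,\qquad \mathcal E=\sum_{i=1}^n\mathcal E_i,\qquad \tau_G=\max_{g\text{ non-constant}}\frac{\operatorname{Var}_p(g)}{\mathcal E(g)}\ge1 .$$

Thus $\tau_G$ is the relaxation time of the random-scan Gibbs sampler, in units of $n$ updates. Using the fixed-order Gibbs sampler instead would change it by a factor of at most $O(n^2)$; see the remark after Proposition 1.

For Gibbs updates, fixed and random orders have been compared in general by Chlebicka et al. (2023) and Gaitonde and Mossel (2024), and for bounded-degree models by Blanca and Rafid (2026). See Gao et al. (2026) and Kwon (2026) for other component-wise updates. A Gibbs update is a projection, whereas a Metropolis update at a near-tie is nearly an isometry. For the same reason a site can have influence close to one on itself, which obstructs the Dobrushin conditions for sweeps (Dyer et al., 2008). Sharp rates for Metropolis sweeps are known in algebraically solvable cases (Diaconis and Ram, 2000). To our knowledge, no polynomial bound was known for the Sherrington–Kirkpatrick model at any fixed temperature.

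A Boltzmann machine with biases $b$, symmetric weights $W$ (with zero diagonal) and inverse temperature $\beta>0$ has the distribution and local fields

$$p(x)\propto\exp\Big(\beta\sum_{i<j}W_{ij}x_ix_j+\beta\sum_ib_ix_i\Big),\qquad h_i(x)=b_i+\sum_{j\ne i}W_{ij}x_j .$$

We call a collection of weights *$\phi$-smoothed* if they are independent and have densities bounded by $\phi$. For example, arbitrary weights plus independent $\mathcal N(0,\sigma^2)$ noise are $\sigma^{-1}$-smoothed. The biases are arbitrary fixed numbers.

**Theorem 1.** *Let $n\ge2$ and $0<\varepsilon<1$, and let $(W_{ij})_{i<j}$ be $\phi$-smoothed. With probability at least $1-\varepsilon$, for all $\beta>0$ and all update orders,*

$$\frac{\tau_G}{\Lambda}\le\tau_M\le\Lambda\,\tau_G,\qquad \Lambda=C\Big(n^5+\frac{\phi\,n^{10}}{\beta\,\varepsilon^3}\Big),$$

*where $C$ is an absolute constant.*

Both bounds are linear in $\tau_G$, so they remain informative when $\tau_G$ is exponentially large. Some dependence on $\phi/\beta$ is unavoidable, because a sweep becomes deterministic as $p$ approaches the uniform distribution.

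Eldan et al. (2022) proved that $\tau_G\le1/\big(1-\beta(\lambda_{\max}(W)-\lambda_{\min}(W))\big)$ whenever the denominator is positive. This yields:

**Corollary 1.** *Consider the Sherrington–Kirkpatrick model, with $b=0$ and independent $W_{ij}\sim\mathcal N(0,1/n)$, at a fixed $\beta\in(0,1/4)$. With probability $1-o(1)$, for every order and initial state, the Metropolis chain is within total variation distance $\xi$ of $p$ after $O\big(n^{11}(n+\log(1/\xi))\big)$ sweeps.*

Indeed, the extreme eigenvalues of $W$ tend to $\pm2$. Hence $\tau_G=O(1)$ and $\max_x\log(1/p(x))=O(n)$, and we apply (2) and Theorem 1 with $\phi=\sqrt n$ and $\varepsilon=n^{-1/6}$. Bounds on $\tau_G$ at larger $\beta$, such as that of Anari et al. (2024), transfer in the same way.

Theorem 1 needs all pairs of sites to be coupled. In an RBM the sites form two layers, and the weights within a layer are zero. For RBMs we take $\beta=1$. Let $\kappa$ be the smallest number such that, in every state, at least three quarters of the sites of each layer satisfy $|h_i(x)|\le\kappa$.

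**Theorem 2.**

*(a) Suppose that each layer has at least $\alpha n$ sites, that the weights between the layers are $\phi$-smoothed, and that one layer is updated after the other. For $0<\varepsilon<1$, with probability at least $1-\varepsilon$,*

$$\tau_M\le C_\alpha\,n^2\,(1+\phi n^2/\varepsilon)\,\mathrm e^{2\kappa}\,\tau_G ,$$

*where $C_\alpha$ depends only on $\alpha>0$.*

*(b) Let $n$ be odd and sufficiently large, and let $2\ln n\le K\le n/10$. There is an RBM with layers of sizes $(n\pm1)/2$ that has the following property. If independent $\mathcal N(0,n^{-2})$ noise is added to every weight between the layers, then with probability $1-O(1/n)$,*

$$\kappa\le4K,\qquad\tau_G=O(1),\qquad \tau_M\ge \mathrm e^K/30\quad\text{for every update order}.$$

For an RBM with $\mathcal N(0,1/n)$ weights and bounded biases, $\max_x\sum_ih_i(x)^2=O(n)$ with high probability. Then $\kappa=O(1)$, and the factor in (a) is polynomial. Part (b) with $K=n/10$ shows that a model without ties can be exponentially slow for Metropolis sweeps and fast for Gibbs sampling. Both theorems also hold for the flip-the-state operator of Brügge et al. (2013), which differs from (1) only at exact ties.

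## 3 Proof of main result

We use the power inequality for the numerical radius, which is due to Berger (see Pearcy, 1966).

**Theorem 3.** *Let $T$ be an operator on a complex Hilbert space with $|\langle g,Tg\rangle|\le w\|g\|^2$ for all $g$. Then $\|T^k\|\le2w^k$ for all $k\ge1$.*

The proof of Theorem 1 proceeds as follows. We first show that, on functions whose norm it barely reduces, a sweep acts like the deterministic rule that flips a site exactly at a near-tie. If the near-ties form a forest, this rule walks around each tree in a single closed tour. That gives a comparison with the Gibbs sampler for arbitrary $p$. We then show that the near-ties of a smoothed Boltzmann machine form a forest of small trees and carry little probability.

### Basic lemma

An edge $e=\{x,y\}$ of the hypercube has *label* $i$ if $y=x^i$. We define

$$r_e=\frac{\min\{p(x),p(y)\}}{\max\{p(x),p(y)\}},\qquad w_e=\frac{p(x)p(y)}{p(x)+p(y)},\qquad \mathcal E_e(g)=w_e|g(x)-g(y)|^2 .$$

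Then $\mathcal E_i$ is the sum of $\mathcal E_e$ over the edges with label $i$, and

$$\tfrac12\min\{p(x),p(y)\}\le w_e\le\min\{p(x),p(y)\}.\tag{3}$$

Fix $0<\delta\le1/2$. The *near-tie graph* $G_\delta$ has vertex set $\Omega^n$ and contains the edges with $r_e>1-\delta$. Let $F_i(x)=x^i$ if $\{x,x^i\}$ is an edge of $G_\delta$, and $F_i(x)=x$ otherwise.

**Lemma 1.** *Let $L_i(g)=\|g\|^2-\|T_ig\|^2$. For all $f$ and $g$:*

*(a) $L_i(g)=\sum_{e\text{ with label }i}(1-r_e^2)\,\mathcal E_e(g)$.*

*(b) $\|T_ig-g\circ F_i\|^2\le2L_i(g)/\delta$.*

*(c) $|\langle f,g-T_ig\rangle|\le2\sqrt{\mathcal E_i(f)\mathcal E_i(g)}$.*

*Proof.* The operator $T_i$ acts separately on each edge $e=\{x,y\}$ with label $i$. On $e$ it fixes constants and multiplies functions of conditional mean zero by $-r_e$. The component of $g$ of the second kind has squared norm $\mathcal E_e(g)$. This proves (a) and (c).

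For (b), an edge outside $G_\delta$ contributes

$$(1+r_e)^2\mathcal E_e(g)\le\frac2\delta(1-r_e^2)\mathcal E_e(g)$$

to the left-hand side. Now let $e$ be in $G_\delta$, with $p(x)\ge p(y)$. Then $T_ig(y)=g(x)$ and $T_ig(x)-g(y)=(1-r_e)(g(x)-g(y))$. The contribution of $e$ is

$$p(x)(1-r_e)^2|g(x)-g(y)|^2=\frac{1-r_e}{r_e}(1-r_e^2)\mathcal E_e(g),$$

and $(1-r_e)/r_e\le1$. ∎

### A tree is traversed in one tour

Define a permutation $\sigma$ of $\Omega^n\times\{0,\dots,n\}$ by

$$\sigma(x,i-1)=(F_i(x),i)\quad(1\le i\le n),\qquad\sigma(x,n)=(x,0).$$

The next lemma is a form of the classical fact that an embedded tree has only one face.

**Lemma 2.** *If $G_\delta$ is a forest, the cycles of $\sigma$ are exactly the sets $S\times\{0,\dots,n\}$, where $S$ is a component of $G_\delta$.*

*Proof.* We insert the edges one at a time. The claim is clear for the graph without edges. Inserting $\{x,x^i\}$ exchanges the images of $(x,i-1)$ and $(x^i,i-1)$. The new edge joins two different components, so by induction these two points lie on different cycles. Exchanging their images merges the two cycles. ∎

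For a function $g$, set $g_n=g$ and $g_{i-1}=T_ig_i$. Then $g_0=Tg$, and

$$L:=\|g\|^2-\|Tg\|^2=\sum_{i=1}^nL_i(g_i).$$

**Lemma 3.** *Suppose that $G_\delta$ is a forest whose trees have at most $m$ vertices, and that $\delta\le1/(2m)$. Let either $u_i=g_i$ for all $i$, or $u_i=|g_i|$ for all $i$. With $Q=\|u_n-u_0\|^2+3nL/\delta$,*

$$\sum_{i=1}^n\mathcal E_i(u_i)\le m^2Q\qquad\text{and}\qquad\mathcal E(u_n)\le2nm^2Q .$$

*Proof.* Put $a_0=|u_n-u_0|$ and $a_i=|u_{i-1}-u_i\circ F_i|$ for $i\ge1$. Taking absolute values does not increase distances. In both cases, Lemma 1(b) therefore gives $\sum_{i\ge1}\|a_i\|^2\le2L/\delta$.

For a tree $S$, let $\omega_S$ be the diameter of the set $\{u_i(y):y\in S,\ 0\le i\le n\}$. Let $\omega$ be the function that equals $\omega_S$ on $S$. By Lemma 2, all these values lie on one closed polygon of length $\sum_{y\in S}\sum_{i=0}^na_i(y)$. The diameter is at most half this length, so the Cauchy–Schwarz inequality gives

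$$\omega_S^2\le\frac m2\sum_{y\in S}\Big(a_0(y)^2+n\sum_{i\ge1}a_i(y)^2\Big).$$

Since $(1-\delta)^m\ge1/2$, we have $p(S)\le2m\,p(y)$ for every $y\in S$. Multiplying by $p(S)$ and summing over the trees yields

$$\|\omega\|^2\le m^2\big(\|u_n-u_0\|^2+2nL/\delta\big)\le m^2Q.\tag{4}$$

By Lemma 1(a), the edges outside $G_\delta$ contribute at most $L/\delta$ to $\sum_i\mathcal E_i(u_i)$. For the edges in $G_\delta$, root each tree and assign each edge to its endpoint farther from the root. This assignment is injective, so by (3) these edges contribute at most $\|\omega\|^2$. The first claim now follows from the first inequality in (4).

For $i<n$ we have

$$\mathcal E_i(u_n)\le2\mathcal E_i(u_i)+2\|u_n-u_i\|^2\le2\mathcal E_i(u_i)+2\|\omega\|^2.$$

Summing over $i$ gives $\mathcal E(u_n)\le2m^2Q+2(n-1)m^2Q$. ∎

### Forests of near-ties are harmless

A tour is periodic. To rule out nearly periodic behaviour of the chain, we require that enough probability lies on states without near-ties.

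**Proposition 1.** *Let $p$ be any distribution with full support that satisfies the assumptions of Lemma 3. Suppose that the isolated vertices of $G_\delta$ have total probability at least $1/2$. With $A=n^2m^2/\delta$, for every update order,*

$$\frac{n\,\tau_G}{48A}\le\tau_M\le900\,A\,\tau_G .$$

*Proof.* We begin with the **upper bound**. Let $g$ have mean zero and norm one. Write $|\langle g,Tg\rangle|=1-\gamma$, and choose $\lambda\in\mathbb C$ with $|\lambda|=1$ and $\lambda\langle g,Tg\rangle=1-\gamma$. Then

$$\|g-\lambda Tg\|^2+L=2\gamma.\tag{5}$$

Assume, for a contradiction, that $\gamma<1/(600A\tau_G)$.

First, $|g|$ is nearly constant. Apply Lemma 3 with $u_i=|g_i|$. Since $\big\||g|-|Tg|\big\|\le\|g-\lambda Tg\|$, equation (5) gives $Q\le6n\gamma/\delta$. Hence

$$\operatorname{Var}_p(|g|)\le12A\tau_G\gamma\le1/50 .$$

The mean of $|g|$ is therefore at least $\sqrt{49/50}$. For the set $I$ of isolated vertices we obtain

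$$\|g\mathbf 1_I\|\ge\sqrt{49/50}\sqrt{1/2}-\sqrt{1/50}>1/2.$$

Second, $\lambda$ is close to one. Every $F_i$ is the identity on $I$, so Lemma 1(b) gives $\|(g-Tg)\mathbf 1_I\|^2\le2nL/\delta$. Restricting the identity $(1-\lambda)g=(g-\lambda Tg)+\lambda(Tg-g)$ to $I$ shows that

$$\tfrac12|1-\lambda|\le\|g-\lambda Tg\|+\sqrt{2nL/\delta}.$$

It follows that

$$\|g-Tg\|\le\|g-\lambda Tg\|+|1-\lambda|\le3\|g-\lambda Tg\|+2\sqrt{2nL/\delta}.$$

By the Cauchy–Schwarz inequality, (5) and $n/\delta\ge2$,

$$\|g-Tg\|^2\le(9+8n/\delta)\,2\gamma\le25n\gamma/\delta .$$

Now apply Lemma 3 with $u_i=g_i$. Here $Q\le31n\gamma/\delta$, so

$$1=\operatorname{Var}_p(g)\le62A\tau_G\gamma<1,$$

which is a contradiction. Theorem 3 thus applies on the space of mean-zero functions with $w=1-1/(600A\tau_G)$. It gives $\tau_M\le\lceil600\ln(4)A\tau_G\rceil\le900A\tau_G$.

For the **lower bound**, let $f$ be real with mean zero, $\|f\|=1$ and $\mathcal E(f)=1/\tau_G$. Put $g=\sum_{k\ge0}T^kf$. Then $\|g\|\le2\tau_M$ and $g-Tg=f$, so

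$$\|g-Tg\|^2+L=2\langle g,f\rangle\le4\tau_M.$$

For $u_i=g_i$ we thus have $Q\le12n\tau_M/\delta$. Since $f=\sum_i(g_i-T_ig_i)$, Lemma 1(c) and Lemma 3 give

$$1=\langle f,f\rangle^2\le4\,\mathcal E(f)\sum_i\mathcal E_i(g_i)\le\frac{48nm^2\tau_M}{\delta\,\tau_G}.\qquad∎$$

The same proof applies to $P_1\cdots P_n$, with every $F_i$ equal to the identity, $m=1$ and $\delta=1/2$. The relaxation time of the fixed-order Gibbs sampler is therefore within a factor $O(n^2)$ of $\tau_G$. The upper bound in this special case is due to Gaitonde and Mossel (2024).

### Reduction to a rank problem

We return to Boltzmann machines. Call the edge $\{x,x^i\}$ *$\eta$-flat* if $|h_i(x)|\le\eta$. This notion depends neither on $\beta$ nor on the update order.

For a subgraph $H$ of the hypercube, let $|H|$ be its number of edges and $s(H)$ its number of distinct labels. We call $H$ *crowded* if it is connected and $|H|\ge2s(H)>0$. Every cycle is crowded, because it uses each label an even number of times. Every connected subgraph with at least $2n$ edges is crowded as well. A graph without crowded subgraphs is therefore a forest whose trees have at most $2n$ vertices.

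Two edges $\{x,x^i\}$ and $\{y,y^i\}$ of $H$ with the same label define the *difference form*

$$\frac{h_i(x)-h_i(y)}2=\sum_{j\ne i}\frac{x_j-y_j}{2}\,W_{ij}.\tag{6}$$

This is a linear form in the weights with integer coefficients. If both edges are $\eta$-flat, its value lies in $[-\eta,\eta]$.

Difference forms were used by Etscheid and Röglin (2017) in the smoothed analysis of local search for Max-Cut. The next two lemmas adapt the critical-block argument of Angel et al. (2017) and Bibak et al. (2021) from sequences of moves to connected subgraphs.

**Lemma 4.** *Let $H$ be crowded and have no crowded proper subgraph, and let $s=s(H)$. Then $|H|=2s$, $s\ge2$, and the difference forms of $H$ span a space of dimension at least $s/3$.*

*Proof.* Remove an edge on a cycle or, if $H$ is a tree, a leaf. The result is connected, has an edge, and is not crowded. Hence $|H|-1<2s$, and so $|H|=2s$. A connected graph with only one label has only one edge, so $s\ge2$.

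Call a label *single* if it occurs once in $H$, and *repeated* otherwise. Let their numbers be $s_1$ and $s_2$. An edge with a single label lies on no cycle. Deleting these edges therefore splits $H$ into $s_1+1$ connected *pieces*, some of which may be single vertices.

On each piece, the coordinates with single labels are constant. The resulting $s_1+1$ points of $\mathbb R^{s_1}$ are affinely independent, because their differences across the deleted edges are non-zero multiples of all $s_1$ unit vectors.

Let $k_i\ge1$ be the number of pieces in which the repeated label $i$ occurs. Every piece $B$ satisfies $|B|\le2s(B)$, by minimality or because $B=H$. Hence

$$\sum_ik_i=\sum_Bs(B)\ge\frac{2s-s_1}2,\qquad\text{so that}\qquad a:=\sum_i(k_i-1)\ge\frac{s_1}2.$$

For each repeated label $i$, take one edge with label $i$ from each of its $k_i$ pieces. By affine independence, these edges give $k_i-1$ difference forms whose restrictions to the variables $W_{ij}$ with $j$ single are linearly independent. These variables do not occur in the forms of any other repeated label. We thus obtain $a$ forms that are independent even after restriction to the variables with a single label as an index.

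Next, let $J$ be the set of repeated labels with $k_i=1$. Then $|J|\ge s_2-a$. For $i\in J$, let $\ell_i$ be the difference form of two distinct edges with label $i$. It is non-zero, so it contains some variable $W_{i\,j(i)}$. It contains no variable with a single label as an index, because both edges lie in one piece.

In either the natural order of the sites or its reverse, $j(i)$ comes after $i$ for at least half of the $i\in J$. For each such $i$, the variable $W_{i\,j(i)}$ occurs in $\ell_i$ and in no earlier $\ell_{i'}$. These forms are therefore linearly independent. They vanish under the restriction above, so they remain independent together with the first $a$ forms.

The dimension $\rho$ thus satisfies $\rho\ge a+|J|/2$. In particular $\rho\ge a$ and $2\rho\ge a+s_2$, so that $3\rho\ge2a+s_2\ge s$. ∎

**Lemma 5.** *Let the weights be $\phi$-smoothed, and define $\eta$ by $2\eta\phi=\big(\varepsilon/(200n^2)\big)^3$. With probability at least $1-\varepsilon/2$, the $\eta$-flat edges form a forest whose trees have at most $2n$ vertices.*

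*Proof.* Any $\rho$ linearly independent integer forms in the weights all lie in $[-\eta,\eta]$ with probability at most $(2\eta\phi)^\rho$. To see this, choose $\rho$ weights on which the coefficient matrix is invertible, and condition on the others. The determinant is a non-zero integer, so the chosen weights must fall in a set of volume at most $(2\eta)^\rho$.

If the conclusion fails, then some $H$ as in Lemma 4 consists of $\eta$-flat edges. Coordinates that are not labels of $H$ are constant on $H$ and cancel in (6). It therefore suffices to count the projections of $H$ onto its $s$ label coordinates.

There are $\binom ns$ sets of labels and $2^s$ starting vertices. A depth-first exploration passes each of the $2s$ edges once forwards and once backwards. It is determined by the pattern of forward and backward steps together with the labels of the forward steps. The number of projections is thus at most

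$$\binom ns\,2^s\,2^{4s}s^{2s}\le(32\,\mathrm e\,ns)^s\le(87n^2)^s .$$

By Lemma 4, the failure probability is at most

$$\sum_{s\ge2}(87n^2)^s(2\eta\phi)^{s/3}=\sum_{s\ge2}\Big(\frac{87\varepsilon}{200}\Big)^s\le\frac\varepsilon2.\qquad∎$$

### Near-ties have small probability

The last ingredient has to account for the fact that $p$ and the flat edges depend on the same weights. We write $p_\beta$ to show the dependence on $\beta$.

**Lemma 6.** *Let the weights be $\phi$-smoothed, and let $D$ be the set of endpoints of $\eta$-flat edges. Then $\mathbb E\big[\sup_{\beta>0}p_\beta(D)\big]\le4n^2\eta\phi$.*

*Proof.* Fix $i$, choose $j\ne i$, and condition on all weights except $W_{ij}$. Split the states into two classes according to $x_ix_j$. Within each class, the ranking of the states by decreasing probability depends neither on $W_{ij}$ nor on $\beta$. Let $k(x)$ be the rank of $x$ in its class, with equal probabilities ordered in a fixed way. Then $p_\beta(x)\le1/k(x)$ for all $\beta$.

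For each $x$, the conditional probability that $|h_i(x)|\le\eta$ is at most $2\eta\phi$. Hence

$$\mathbb E\Big[\sup_\beta p_\beta\{x:|h_i(x)|\le\eta\}\Big]\le2\eta\phi\cdot2\sum_{k=1}^{2^{n-1}}\frac1k\le4n\eta\phi .$$

Summing over $i$ proves the claim. ∎

*Proof of Theorem 1.* Take $\eta$ as in Lemma 5. By Lemma 6 and Markov's inequality, $\sup_\beta p_\beta(D)>1/2$ has probability at most $8n^2\eta\phi\le\varepsilon/2$. With probability at least $1-\varepsilon$, therefore, the conclusion of Lemma 5 holds and $p_\beta(D)\le1/2$ for all $\beta$.

On this event, fix any $\beta>0$ and put $\delta=\min\{1/(4n),\beta\eta\}$. The edge $e=\{x,x^i\}$ has $r_e=\exp(-2\beta|h_i(x)|)$. If it belongs to $G_\delta$, then

$$2\beta|h_i(x)|<-\ln(1-\delta)\le2\delta\le2\beta\eta,$$

so it is $\eta$-flat. Proposition 1 thus applies with $m=2n$ and

$$A=\frac{4n^4}\delta\le16n^5+\frac{4n^4}{\beta\eta}.$$

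Substituting the value of $\eta$ completes the proof. ∎

## 4 Restricted Boltzmann machines

Two sites in the same layer do not affect each other's fields. If both fields are nearly zero, the flat edges contain a cycle of length four, and Lemma 2 fails. Appendix A turns such a cycle into a trap and proves Theorem 2(b). Here we show that flat edges can be bypassed through the other layer, at a cost governed by $\kappa$.

*Proof of Theorem 2(a).* Define $\eta$ by $2\eta\phi=2^{-4/\alpha}\varepsilon/n^2$. We use two properties of the weights:

1. $|W_{ij}|>\eta$ whenever $i$ and $j$ lie in different layers.
2. In every state, fewer than a quarter of the sites of each layer satisfy $|h_i(x)|\le\eta$.

The first property fails with probability at most $(n^2/4)\,2\eta\phi\le\varepsilon/4$. For the second, fix a layer with $k\ge\alpha n$ sites and a state of the other layer. The $k$ fields are independent and have densities at most $\phi$. A union bound over states and subsets shows that this layer violates the property with probability at most

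$$2^{n-k}\,2^k\,(2\eta\phi)^{\lceil k/4\rceil}\le\varepsilon/n^2\le\varepsilon/4.$$

Both properties therefore hold with probability at least $1-\varepsilon$, and we assume them from now on.

Let $e=\{x,x^i\}$ be $\eta$-flat. In each of the states $x$ and $x^i$, more than half of the sites $j$ in the layer opposite to $i$ satisfy $\eta<|h_j|\le\kappa$. Choose a site $j$ that does so in both states, and consider the path

$$x,\quad x^j,\quad (x^j)^i,\quad x^i .$$

Its first and last edges are not flat. Its middle edge is not flat either, because $|h_i(x^j)|\ge2|W_{ij}|-\eta>\eta$. All four vertices have probability at least $\mathrm e^{-2\kappa}\min\{p(x),p(x^i)\}$. By (3) and the Cauchy–Schwarz inequality, $\mathcal E_e(u)$ is at most $6\mathrm e^{2\kappa}$ times the sum of $\mathcal E_{e'}(u)$ over the three edges $e'$ of the path.

Each edge lies on $n-1$ squares. Each square is used at most once, since a used square has exactly one flat edge. Writing $\mathcal E^\circ$ for the sum of $\mathcal E_e$ over the edges that are not flat, we get

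$$\mathcal E(u)\le6n\,\mathrm e^{2\kappa}\,\mathcal E^\circ(u)\quad\text{for all }u.\tag{7}$$

The operators $T_i$ within a layer are commuting self-adjoint contractions. Thus $T=T'T''$, where the layer operators $T'$ and $T''$ are self-adjoint contractions. For every $i$, the quantity $L_i(u)$ is at most the loss of squared norm of $u$ under the operator of the layer containing $i$.

Let $g$ have mean zero, and put $u=T''g$ and $\delta=1-\mathrm e^{-4\eta}$. The spectral theorem gives $\|u\|^2-\|T''u\|^2\le\|g\|^2-\|u\|^2$. Hence, by Lemma 1(a),

$$\delta\,\mathcal E^\circ(u)\le\sum_iL_i(u)\le n\big(2\|u\|^2-\|T'u\|^2-\|T''u\|^2\big)\le n\big(\|g\|^2-\|Tg\|^2\big).$$

Combining this with (7) yields

$$\|Tg\|^2\le\|u\|^2\le\tau_G\,\mathcal E(u)\le B\big(\|g\|^2-\|Tg\|^2\big),\qquad B=\frac{6n^2\mathrm e^{2\kappa}\tau_G}{\delta}.$$

Thus $\|Tg\|^2\le(1+1/B)^{-1}\|g\|^2$, and $\tau_M\le\lceil2B\rceil$. The claim follows from $1/\delta\le1+1/(4\eta)$. ∎

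## 5 Conclusions

The speed of Metropolis sweeps depends on how the near-ties of the target are arranged. Near-ties of arbitrary precision are harmless if they form small trees and leave enough probability on states without near-ties. For fully connected Boltzmann machines, an inverse-polynomial perturbation of the weights ensures this at all temperatures at once. Metropolis sweeps and Gibbs sampling then have the same relaxation time up to a polynomial factor.

In an RBM, the missing weights permit cycles of near-ties that survive perturbation. Metropolis sweeps then lose at most a polynomial factor when the local fields are moderate, but they can lose an exponential factor when the fields are large.

We have not optimized the exponents, and our bounds do not decide which sampler is faster within the polynomial factor.

## A An example where Metropolis sweeps are exponentially slow

We prove Theorem 2(b). Let $n=2N+3$. The visible units are $v,z_1,\dots,z_N$, and the hidden units are $a_1,a_2,y_1,\dots,y_N$. Before the perturbation, $\ln p$ equals, up to a constant,

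$$K\sum_{j=1}^Ny_j(z_j+1+v)+K(N+1)\big((1+v)(a_1+a_2)-v\big).$$

The unperturbed fields are

$$h_{z_j}=Ky_j,\qquad h_{y_j}=K(z_j+1+v),\qquad h_{a_k}=K(N+1)(1+v),$$

$$h_v=K\Big(\sum_jy_j+(N+1)(a_1+a_2-1)\Big).$$

In particular, $h_v\ge K$ if $a_1=a_2=1$, and $h_v\le-K$ otherwise.

Each unit has at most $(n+1)/2$ perturbed weights. By a chi-squared tail bound, with probability $1-\mathrm e^{-\Omega(n)}$ the absolute perturbations at every unit sum to at most one. On this event every field changes by at most one, and $\kappa\le3K+1\le4K$. We put $\theta=n\,\mathrm e^{-2(K-1)}$, which is at most $\mathrm e^{-K}$ for large $n$.

**The Gibbs sampler is fast.** Let $P'$ and $P''$ resample the hidden and the visible layer, respectively, and let $R=P'P''$. From any state, the first hidden update gives $a_1=a_2=1$ with probability at least $(1+\mathrm e^2)^{-2}$. Then, except with probability at most $2\theta$, the following happens:

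1. The visible update sets $v=1$.
2. The next hidden update sets all hidden units to $1$.
3. The next visible update sets all visible units to $1$.

For large $n$, the kernel $R^2$ therefore reaches the all-ones state from every state with probability at least $1/100$. By Doeblin's argument, the spectral radius of $R$ on mean-zero functions is at most $0.99^{1/2}$. For a product of two orthogonal projections, the spectral radius equals the squared norm. For $g$ with mean zero we get

$$(1-0.99^{1/4})\|g\|\le\|g-Rg\|\le\|g-P'g\|+\|g-P''g\|\le\sqrt{2\mathcal E(g)},$$

where the last step uses that the projections $P_i$ within a layer commute. Hence $\tau_G=O(1)$.

**Some state has two near-ties.** Let $\eta=\mathrm e^{-K}$. Let $Z$ count the vectors $z\in\Omega^N$ for which the perturbed fields satisfy $|h_{a_1}|\le\eta$ and $|h_{a_2}|\le\eta$ when $v=-1$.

For fixed $z$, these two fields are independent centred Gaussians with variance $\nu=(N+1)/n^2$. With $q=(2\eta)^2/(2\pi\nu)$,

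$$\mathbb EZ\ge2^Nq\,\mathrm e^{-\eta^2/\nu}.$$

The range of $K$ implies $\eta^2/\nu=O(1/n)$ and $\mathbb EZ\ge\mathrm e^{\Omega(n)}$.

For $z\ne z'$, the two values of $h_{a_k}$ have correlation $\rho=(z\cdot z'+1)/(N+1)$, and $1-\rho^2\ge2/(N+1)$. Bounding the joint Gaussian density by its maximum, we see that both vectors are counted with probability at most

$$\frac{q^2}{1-\rho^2}\le q^2\Big(1+\rho^2+\frac{N+1}2\rho^4\Big).$$

For independent uniform $z$ and $z'$, the averages of $\rho^2$ and $\rho^4$ are $O(1/n)$ and $O(1/n^2)$. Therefore $\mathbb EZ^2\le(1+O(1/n))(\mathbb EZ)^2$. By Chebyshev's inequality, $Z>0$ with probability $1-O(1/n)$.

**The Metropolis chain is trapped.** Fix a vector $z$ counted by $Z$ and any update order. Set $y=z$ and $v=-1$. Consider the sweep in which $a_1$ and $a_2$ flip and all other units keep their values. Choose the initial values of $a_1$ and $a_2$ so that they differ at the moment when $v$ is updated in this sweep. Call the initial state $x$ and the final state $x'$. The same sweep leads from $x'$ back to $x$, again with $a_1\ne a_2$ when $v$ is updated.

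During either sweep, each $a_k$ flips with probability at least $\mathrm e^{-2\eta}\ge1-2\eta$. Every other unit, when it is updated, sees a field of its own sign and of size at least $K-1$. Hence

$$\min\{T(x\to x'),\,T(x'\to x)\}\ge1-\zeta,\qquad\zeta=4\eta+\theta\le5\mathrm e^{-K}.$$

After exchanging $x$ and $x'$ if necessary, we have $p(x)\le1/2$. For $g=\mathbf 1_{\{x\}}-p(x)$ and every $k\ge1$,

$$\frac{\langle g,T^{2k}g\rangle}{\|g\|^2}=\frac{T^{2k}(x\to x)-p(x)}{1-p(x)}\ge1-4k\zeta .$$

If $\tau_M$ is finite, the left-hand side is at most $1/4$ for $k=\tau_M$. Thus $\tau_M\ge3/(16\zeta)\ge\mathrm e^K/30$. ∎
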